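# One Root, One Tree: When Horizontal and Vertical Regressions Are Both Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** A missing counterfactual in a panel can be imputed from the treated unit's history (horizontal regression) or from the control units (vertical regression). Several standard estimators are known to take both forms. We ask when the best possible imputation, the conditional mean, takes both forms. We answer this for row-column exchangeable panels with regular densities and a finite third moment. If the conditional mean takes both forms at every panel size, then either it is zero or the panel is matrix-variate $t$, with a fixed scale and possibly random degrees of freedom. We assume no likelihood, factor structure, or penalty. In the $t$ case the conditional mean is a ridge regression, and the panel has infinitely many factors. Moreover, a single finite-sample prediction interval is valid whichever source of randomness the researcher adopts.

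## 1. Introduction

Shen, Ding, Sekhon, and Yu (2023), henceforth SDSY, revisited the Basque Country study of Abadie and Gardeazabal (2003) with two kinds of estimator. Horizontal (HZ) regression writes the missing outcome as a weighted sum of the treated unit's past outcomes. Vertical (VT) regression writes it as a weighted sum of the control units' current outcomes. SDSY proved that the two coincide for minimum-norm least squares (OLS), principal component regression (PCR), and ridge regression. They also showed that the confidence intervals around this common estimate depend on the assumed source of randomness.

The coincidence is algebraic and holds for every data set. It therefore says nothing about whether the common estimate is a good one. A researcher who commits to HZ regression loses nothing only if the best predictor is a weighted sum of past outcomes, and similarly for VT regression. This raises two questions.

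> **Q1:** For which panels is the best predictor both a HZ and a VT regression?
>
> **Q2:** In those panels, does inference on the counterfactual still depend on the source of randomness?

**Contribution.** We answer Q1 with a classification of exchangeable panels. The requirement concerns only conditional means and leaves the weights unrestricted, yet it forces the panel to be matrix-variate $t$. Normal errors, the ridge penalty, and an inverse Wishart covariance all emerge as conclusions. The answer to Q2 is then no. The predictive distribution treats units and periods symmetrically, and its squared scale is the product of a HZ and a VT measure of fit.

**Organization.** Section 2 sets up the problem. Sections 3 and 4 answer Q1 and Q2. Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\langle a,b\rangle=a'b$, $\|\cdot\|$ for the Euclidean norm, and $\dagger$ for the pseudoinverse. For an infinite matrix $C$, $C_N$ is its leading $N\times N$ block. The Wishart law with $r$ degrees of freedom and scale $S$ is $\mathcal W_N(r,S)$.

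## 2. The Panel Data Framework

Let $Y_{it}$ be the outcome of unit $i$ in period $t$ under control. There are $N_0$ control units and $T_0$ pretreatment periods. Unit $N=N_0+1$ is treated in period $T=T_0+1$. The $N\times T$ block of control outcomes is

$$
Y=\begin{pmatrix}Y_0&y_T\\ y_N'&Y_{NT}\end{pmatrix},
$$

and every entry except $Y_{NT}$ is observed.

### 2.1. Exchangeable Panels

We view $Y$ as the corner of an infinite random array.

**Assumption 1.** The law of $(Y_{it})_{i,t\ge1}$ is invariant under permutations of the units and, separately, of the periods. Also, $\mathbb E|Y_{11}|^3<\infty$.

By Aldous (1981), such an array can be written as $Y_{it}=f(\omega,u_i,v_t,e_{it})$, with independent latent variables and an arbitrary function $f$. Almeida et al. (2025) impose the same invariance on the errors of a causal panel model.

By de Finetti's theorem, the columns are i.i.d. draws from a random population distribution. Let $F_n$ be its marginal on the first $n$ units. Likewise, let $G_n$ be the marginal of the row population on the first $n$ periods.

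**Assumption 2.** Almost surely, each $F_n$ and $G_n$ has a density that is bounded away from zero and infinity on compact sets.

For example, Assumption 2 holds whenever $Y_{it}=f(\omega,u_i,v_t)+e_{it}$ with normal noise. We denote the population second moments by

$$
C_{ij}=\lim_{m\to\infty}\frac1m\sum_{t\le m}Y_{it}Y_{jt},\qquad
\tilde C_{st}=\lim_{n\to\infty}\frac1n\sum_{i\le n}Y_{is}Y_{it}.
$$

### 2.2. Horizontal and Vertical Oracles

The imputation with the smallest mean squared error is the *oracle*

$$
Y^*_{NT}=\mathbb E[Y_{NT}\mid Y_0,y_N,y_T].
$$

In the terminology of Athey et al. (2021), HZ regression learns weights from $(Y_0,y_T)$ and applies them to $y_N$. VT regression learns weights from $(Y_0,y_N)$ and applies them to $y_T$. We call the oracle *doubly linear at* $(N_0,T_0)$ if

$$
Y^*_{NT}=\langle y_N,\hat\alpha(Y_0,y_T)\rangle=\langle y_T,\hat\beta(Y_0,y_N)\rangle\quad\text{a.s.}\tag{1}
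$$

for some measurable functions $\hat\alpha$ and $\hat\beta$. These functions may change with the panel size and need not solve any optimization problem.

## 3. Point Estimation

> **Q1:** For which panels is the best predictor both a HZ and a VT regression?

### 3.1. Description of $t$-Panels

Fix $\lambda>0$. A *$t$-panel with scale $\lambda$* is generated in three steps.

1. Draw $\nu$ from any distribution on $(0,\infty)$.
2. Draw an infinite matrix $C$ with $C_N^{-1}\sim\mathcal W_N(\nu+N-1,\lambda^{-1}I)$ for all $N$.
3. Draw the columns independently from $\mathcal N(0,C)$.

The laws in step 2 are consistent in $N$ (Dawid, 1981). Given $\nu$, the block $Y$ has the matrix-variate $t$ density of Dickey (1967),

$$
p(Y\mid\nu)\propto\det(\lambda I+Y'Y)^{-(\nu+N+T-1)/2}.\tag{2}
$$

This family is invariant under transposition, so $t$-panels satisfy Assumption 2. They satisfy Assumption 1 when the third moment is finite, for instance when $\nu>3$ is constant. Zhu, Yu, and Gong (2007) used matrix-variate $t$ models to predict missing entries.

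### 3.2. Classification Results

**Theorem 1.** *Under Assumptions 1–2, the following are equivalent.*

*(i) The oracle is doubly linear at all $N_0,T_0\ge1$, and at some size it is not almost surely zero.*

*(ii) For some $n_0\ge1$, the oracle is doubly linear at all $N_0,T_0\ge n_0$. Also, $C_{12}\ne0$ and $\tilde C_{12}\neq0$ almost surely.*

*(iii) The array is a $t$-panel with some scale $\lambda>0$.*

*In this case, the oracle at every size is the ridge estimate*

$$
\hat Y_{NT}=\langle y_N,(Y_0'Y_0+\lambda I)^{-1}Y_0'y_T\rangle.\tag{3}
$$

It is classical that ridge regression is a posterior mean in a normal model (Lindley and Smith, 1972). The content of Theorem 1 is the converse.

The closest converses that we know each assume part of the model. Diaconis and Ylvisaker (1979) assume an exponential family and deduce a conjugate prior from a linear posterior mean. Goel and DeGroot (1980) deduce normality in a regression whose additive errors are independent of its coefficients. Barnes et al. (2023) characterize linear posterior medians under normal noise. Geiger and Heckerman (2002) assume a normal likelihood and derive the Wishart law from independence properties of the prior.

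Theorem 1 recovers the likelihood and the prior together. At the outset, the error distribution may be random, may vary with the regressors, and may depend on the coefficients.

The main step of the proof turns linearity of the oracle into an integration by parts formula on the space of population distributions. The associated derivative is an infinitesimal exponential tilt. Differentiating the population regression once identifies the error variance. Differentiating again shows that the tilt preserves this variance, which forces normal errors.

### 3.3. Factor Models

Regression methods for panels are often motivated by models with a few factors. Theorem 1 excludes them.

**Corollary 1.** *Let $Y_{it}=\langle u_i,v_t\rangle+e_{it}$, where $u_i,v_t\in\mathbb R^r$ and the mean-zero errors $e_{it}$ form three independent i.i.d. families. Suppose that Assumptions 1–2 hold and that $C_{12},\tilde C_{12}\neq0$ almost surely. Then for every $n_0$ there are $N_0,T_0\ge n_0$ at which the oracle is not doubly linear.*

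At those sizes, at least one of the two approaches is strictly suboptimal, however its weights are chosen.

## 4. Inference

> **Q2:** In those panels, does inference on the counterfactual still depend on the source of randomness?

### 4.1. Prediction Intervals

Define the minimized HZ and VT ridge criteria,

$$
Q^{\rm hz}=\min_\alpha\|y_T-Y_0\alpha\|^2+\lambda\|\alpha\|^2,\qquad
Q^{\rm vt}=\min_\beta\|y_N-Y_0'\beta\|^2+\lambda\|\beta\|^2,
$$

and put

$$
\hat s^2=(\lambda+Q^{\rm hz})(\lambda+Q^{\rm vt})/\lambda .
$$

**Lemma 1.** *For every matrix $Y$ and every $\lambda>0$,*

$$
\det(\lambda I+Y'Y)=\det(\lambda I+Y_0'Y_0)\,\{\hat s^2+(Y_{NT}-\hat Y_{NT})^2\}.
$$

The conditional laws of a matrix-variate $t$ distribution are known to be of $t$ type (Dickey, 1967). Lemma 1 expresses their scale symmetrically. Together with Theorem 1, it turns an assumption on point prediction into a coverage guarantee.

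**Theorem 2.** *Let Assumptions 1–2 and condition (i) or (ii) of Theorem 1 hold. Let $\lambda$ be the penalty in (3), let $r=N_0+T_0$, and let $t_{r,\theta/2}$ be the upper $\theta/2$ quantile of Student's $t_r$ law, where $\theta\in(0,1)$. Then*

$$
\mathbb P\Big(|Y_{NT}-\hat Y_{NT}|\le t_{r,\theta/2}\,\hat s/\sqrt r\ \Big|\ Y_0,y_N,y_T\Big)\ge1-\theta\quad\text{a.s.}
$$

*The same bound holds conditionally on $(Y_0,y_N)$, on $(Y_0,y_T)$, or on $Y_0$. The unconditional coverage tends to $1-\theta$ as $r\to\infty$.*

The three conditioning sets are those of the HZ, VT, and mixed models of SDSY. The interval uses the same $\lambda$ as the point estimate and requires no knowledge of $\nu$ or its distribution.

### 4.2. Discussion

**Remark 1 (Estimands).** Theorem 2 does not contradict SDSY. They hold the regression coefficients fixed and cover three different conditional means. We average over the latent variables and cover $Y_{NT}$ itself.

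**Remark 2 (Multiplicative variance).** Almeida et al. (2025) propose modeling the error variance as a unit effect times a period effect. The scale $\hat s^2$ has this form. Given $Y_0$, one factor depends only on the treated unit and the other only on the treated period.

## 5. Illustrations

Four examples show the role of the hypotheses in Theorem 1. All latent variables below are independent standard normal.

**One direction only.** If $Y_{it}=u_i+e_{it}$, the oracle is $\sum_{t\le T_0}Y_{Nt}/(T_0+1)$. This is a HZ regression but not a VT regression. One equality in (1) is therefore not enough.

**No signal.** If $Y_{it}=e_{it}$, then (1) holds with zero weights. This is why (i) and (ii) contain nondegeneracy clauses.

**No noise.** If $Y_{it}=\langle u_i,v_t\rangle$ with $r$ factors, then $Y_{NT}=\langle y_N,Y_0^\dagger y_T\rangle$ whenever $N_0,T_0\ge r$. Thus (ii) holds with OLS as the oracle, but Assumption 2 fails.

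**Intercepts.** If $Y_{it}=u_i+v_t+e_{it}$, the oracle is linear in all the observed entries jointly, hence affine in each of $y_N$ and $y_T$. Allowing intercepts in (1) therefore enlarges the class. We do not classify that larger class.

## 6. Conclusion

Among regular exchangeable panels with signal, HZ and VT regression are both optimal at all large sizes only for $t$-panels. There they share a prediction interval as well as a point estimate. In any other such panel, an estimator that takes both forms must lose some accuracy at arbitrarily large sizes. Our argument relies on exchangeable periods, and the classification under serial dependence remains open.

## Appendix A. Proofs for Point Estimation

Fix $n\ge1$ and write the first $n+1$ entries of column $t$ as $(x_t,y_t)\in\mathbb R^n\times\mathbb R$. Put $F=F_{n+1}$ and $\mu=F_n$. For a given $m$, let $X=[x_1,\dots,x_m]$ and $y=(y_1,\dots,y_m)'$.

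The measure $\mu$ is a function of $(x_t)_{t\ge1}$. Given $\mu$, this sequence is i.i.d. with law $\mu$ and is independent of $F$. By Assumption 2, the law of $(X,y)$ is equivalent to Lebesgue measure, both unconditionally and given $\mu$. The hypotheses of Theorem 1 are invariant under transposition, so each of their consequences has a transposed version.

We use two published results.

**Bartlett decomposition** (Muirhead, 1982, Theorem 3.2.10, applied recursively). Under $\mathcal N(0,C_N)$, regress coordinate $j$ on the earlier coordinates. Let $\beta_j$ be the coefficient vector and $\sigma_j^2$ the residual variance. Put $w_j=\lambda/\sigma_j^2$ and $\zeta_j=\sqrt{w_j}\,\beta_j$. These quantities do not depend on $N$, they determine $C_N$, and $\det C_N^{-1}=\lambda^{-N}\prod_{j\le N}w_j$. Moreover, $C_N^{-1}\sim\mathcal W_N(\nu+N-1,\lambda^{-1}I)$ if and only if they are all independent, with $w_j\sim\chi^2_{\nu+j-1}$ and $\zeta_j\sim\mathcal N(0,I_{j-1})$.

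**Brascamp–Lieb inequality** (1976, Theorem 4.1). Let a probability density on a Euclidean space be proportional to $e^{-U}$, where $U$ is $C^2$ and $\nabla^2U\succ0$. Then $\operatorname{Var}f\le\mathbb E[\nabla f'(\nabla^2U)^{-1}\nabla f]$ for every square-integrable $C^1$ function $f$.

**Helper lemmas.** The following lemmas are proved in Appendix A.3.

**Lemma 2.** *Suppose the oracle is doubly linear at $(n,m)$ for all large $m$. Then $\mathbb E[y_t\mid x_t,F]=\beta'x_t$ for some $\beta=\beta(F)$. Define*

$$
\varepsilon_t=y_t-\beta'x_t,\quad V(x)=\mathbb E[\varepsilon_t^2\mid x_t=x,F],\quad d(x)=\mathbb E[V(x)\mid\mu],\quad A=\mathbb E[\beta\beta'\mid\mu].
$$

*For every $k\ge0$,*

$$
\mathbb E\Big[\beta-A\sum_{t\le k}\frac{x_t\varepsilon_t}{d(x_t)}\ \Big|\ \mu,(x_t,y_t)_{t\le k}\Big]=0.\tag{4}
$$

**Lemma 3.** *In the setting of Lemma 2, on the event $A\ne0$ there is $\sigma=\sigma(F)>0$ such that*

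$$
y_t\mid x_t,F\sim\mathcal N(\beta'x_t,\sigma^2d(x_t)),\qquad\beta\mid\sigma,\mu\sim\mathcal N(0,\sigma^2A).
$$

**Lemma 4.** *Condition (i) implies condition (ii).*

**Lemma 5.** *Under (ii), $F_N=\mathcal N(0,C_N)$ almost surely for every $N$. In particular, $V$ does not depend on $x$.*

**Lemma 6.** *Under (ii), there is a constant $\lambda>0$ such that $\beta\mid V,\mu\sim\mathcal N(0,VI/\lambda)$ for every $n\ge n_0$. The transposed statement holds with the same $\lambda$.*

**Lemma 7.** *Under (ii), for every $N$ the law of $C_N^{-1}$ given its determinant is the same as under $\mathcal W_N(N,\lambda^{-1}I)$.*

**Lemma 8.** *Let $w_1,w_2,\dots$ be positive random variables. Suppose that, for each $N$, the law of $(w_j)_{j\le N}$ given its product is the same as for independent $\chi^2_j$ variables. Then the law of $(w_j)$ is a mixture over $\nu>0$ of the laws of independent $\chi^2_{\nu+j-1}$ variables.*

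In Lemmas 7–8, the reference conditional laws are the versions that are continuous in the conditioning value.

### A.1. Proof of Theorem 1

Assume (iii). By (2) and Lemma 1, the conditional law of $Y_{NT}$ is symmetric about $\hat Y_{NT}$, so the oracle is (3). It is not almost surely zero, and it is doubly linear by SDSY's Theorem 1. Hence (i) holds. Lemma 4 shows that (i) implies (ii).

Assume (ii). By Lemma 5, the columns are i.i.d. $\mathcal N(0,C)$ given $C$. By Lemma 7 and the Bartlett decomposition, the $\zeta_j$ are independent standard normal vectors that are independent of $(w_j)$, and $(w_j)$ satisfies the hypothesis of Lemma 8. That lemma and the Bartlett decomposition give (iii). ∎

### A.2. Proof of Corollary 1

For $i\neq j$, $C_{ij}$ is the limit of $m^{-1}\sum_{t\le m}\langle u_i,v_t\rangle\langle u_j,v_t\rangle$. Hence every block of $C$ with disjoint row and column indices has rank at most $r$. In a $t$-panel, $C_{2r+2}$ has a density, so its upper right $(r+1)\times(r+1)$ block is almost surely nonsingular. Thus (iii) fails, and so does (ii). ∎

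### A.3. Proofs of the Helper Lemmas

#### A.3.1. Proof of Lemma 2

The VT form in (1) and exchangeability give, for large $m$,

$$
\mathbb E[y_1\mid x_1,(x_t,y_t)_{2\le t\le m}]=b_m'x_1,
$$

where $b_m$ depends only on columns $2,\dots,m$. By martingale convergence, the left side tends to $\mathbb E[y_1\mid x_1,F]$. The set of $x$ at which $b_m'x$ converges is a subspace of full $\mu$-measure, so it is all of $\mathbb R^n$. The limit is therefore linear.

Since $\beta'C_n\beta\le\int y^2dF$ and $C_n\succ0$ is determined by $\mu$, the matrix $A$ is finite. Also $0<d<\infty$ almost everywhere.

Next, let $\Sigma=\mathbb E[yy'\mid X]$. It is positive definite because $y$ has a density given $X$. For large $m$, the HZ form and exchangeability say that, given $X$, each $y_t$ has a linear regression on the remaining coordinates $y_{-t}$. This regression must be the least squares projection, so

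$$
\mathbb E[(\Sigma^{-1}y)_t\mid X,y_{-t}]=0,\qquad t\le m.\tag{5}
$$

Hence $\Sigma^{-1}\mathbb E[y\mid X,y_{\le k}]$ vanishes beyond its first $k$ coordinates. It follows that

$$
\mathbb E[y_t\mid X,y_{\le k}]=\Sigma_{t,\le k}\,\Sigma_{\le k,\le k}^{-1}\,y_{\le k}.
$$

Let $m\to\infty$. By martingale convergence, $\Sigma_{st}\to x_s'Ax_t+d(x_t)1\{s=t\}$. For $t>k$, the left side tends to $x_t'\bar\beta$, where $\bar\beta=\mathbb E[\beta\mid\mu,(x_s,y_s)_{s\le k}]$. The vectors $x_t$ with $t>k$ span $\mathbb R^n$, so

$$
\bar\beta=AX_k(X_k'AX_k+D)^{-1}y_{\le k},
$$

where $X_k=[x_1,\dots,x_k]$ and $D=\operatorname{diag}(d(x_1),\dots,d(x_k))$. This implies $\bar\beta=AX_kD^{-1}(y_{\le k}-X_k'\bar\beta)$, which is (4). ∎

#### A.3.2. Proof of Lemma 3

We condition throughout on a typical value of $\mu$ with $A\ne0$. Then $A$ and $d$ are nonrandom and $\mathbb E|y_1|^3<\infty$. Since $\int|\beta'x|^3d\mu\le\int|y|^3dF$, we also have $\mathbb E\|\beta\|^3<\infty$.

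Fix $h$ with $h'Ah=1$, and put

$$
a=Ah,\qquad b=h'\beta,\qquad\ell(x)=\frac{a'x}{d(x)},\qquad W_k=\sum_{t\le k}\ell(x_t)\varepsilon_t .
$$

By (4), $b-W_k$ has mean zero given the first $k$ columns.

*Step 1: Integration by parts.* Call a Borel set $B\subset\mathbb R^n$ *good* if $\|x\|$, $d$, and $1/d$ are bounded on it. Countably many good sets cover $\mu$-almost every point. A *test function* is a measurable $\phi$ with $|\phi(x,y)|\le c(1+y^2)1_B(x)$ for some constant $c$ and good set $B$. Define

$$
F(\phi)=\int\phi\,dF,\qquad\dot F(\phi)=\int\phi(x,y)\,\ell(x)(y-\beta'x)\,dF .
$$

The third-moment bounds make $\dot F(\phi)$ integrable.

A *smooth functional* has the form $\Phi=g(F(\phi_1),\dots,F(\phi_j))$ with $g\in C^1$. We set $\dot\Phi=\sum_i(\partial_ig)\dot F(\phi_i)$. We claim that, for almost every $x_{\le k}$,

$$
\mathbb E[(b-W_k)\,\psi(y_{\le k})\,\Phi\mid x_{\le k}]=\mathbb E[\psi(y_{\le k})\,\dot\Phi\mid x_{\le k}]\tag{6}
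$$

whenever $\psi$, $g$, and $\nabla g$ are bounded.

First take bounded test functions. Multiply $b-W_{k+j}$ by $\psi(y_{\le k})\prod_{i\le j}\phi_i(x_{k+i},y_{k+i})$. The product has mean zero given $x_{\le k}$. Integrating out the last $j$ columns given $F$ yields (6) for $\Phi=\prod_iF(\phi_i)$. Polynomials are dense in $C^1$ on a cube, so (6) extends to $C^1$ functions $g$. Truncation in $y$ and dominated convergence extend it to all test functions.

*Step 2: Almost sure identities can be differentiated.* We show that if a smooth functional $\Phi$ vanishes almost surely, then so does $\dot\Phi$. This is the usual closability argument of Malliavin calculus.

Let $\Psi$ be a smooth functional with compactly supported outer function, whose test functions include those of $\Phi$. Applying (6) to $\Phi\Psi$ with $k=0$ gives

$$
\mathbb E[\dot\Phi\Psi]=\mathbb E[b\Phi\Psi]-\mathbb E[\Phi\dot\Psi]=0.
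$$

Countably many values $F(\phi)$ determine $F$, and $\dot\Phi$ is a function of $F$. Hence $\dot\Phi=0$ almost surely.

*Step 3: The first derivative.* For a good set $B$, let $\Gamma_B=\int_Bxx'd\mu$. Fix a good set $B_0$ of positive measure. Then $\beta=\Gamma_{B_0}^{-1}F(xy1_{B_0})$, so the coordinates of $\beta$ are smooth.

For every good $B$ we have $F(y1_B)=\beta'\int_Bx\,d\mu$. Step 2 gives $\int_B\ell V\,d\mu=\int_B\dot\beta'x\,d\mu$. Letting $B$ range over a countable determining class, we obtain, almost surely,

$$
(a'x)\,V(x)/d(x)=\dot\beta'x\quad\text{for almost every }x.
$$

The linear forms $a'x$ and $\dot\beta'x$ thus have the same sign Lebesgue-almost everywhere. Since $a\neq0$, one is a positive multiple of the other. So for some $\sigma(F)>0$,

$$
\dot\beta=\sigma^2a,\qquad V=\sigma^2d.\tag{7}
$$

The second identity shows that $\sigma$ does not depend on $h$.

*Step 4: The second derivative.* By (7), every good $B$ satisfies

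$$
F(y^21_B)=\beta'\Gamma_B\beta+\sigma^2\int_Bd(x)\,d\mu .
$$

Taking $B=B_0$ shows that $\sigma^2$ is smooth. Denote its derivative by $\gamma$, and let $\kappa(x)=\mathbb E[\varepsilon_t^3\mid x_t=x,F]$. Step 2 gives

$$
\int_B\ell\,(\kappa+2V\beta'x)\,d\mu=2\int_B(\beta'x)(\dot\beta'x)\,d\mu+\gamma\int_Bd(x)\,d\mu .
$$

Since $\dot\beta'x=\ell V$, this reduces to $\ell\kappa=\gamma d$. That is,

$$
\kappa(x)=\frac{\gamma\,V(x)^2}{\sigma^4\,a'x}.
$$

By Assumption 2, the conditional density of $y$ given $x$ is bounded below when $\|x\|\le1$ and $|y|\le1$. So $V$ is bounded below on the unit ball, as is the density of $\mu$. The function $1/|a'x|$ is not integrable on that ball, whereas $\int|\kappa|\,d\mu<\infty$. Therefore $\gamma=0$.

*Step 5: Normality.* Let $g_0\in C^1_c(\mathbb R)$ and $u\in\mathbb R^n$, and take $\Phi=g_0(\sigma^2)e^{\mathrm iu'\beta}$. By Steps 3–4, $\dot\Phi=\mathrm i\sigma^2(a'u)\Phi$. Identity (6) applies to $\Phi$: multiply by a smooth cutoff in $\beta/R$, which makes the outer function compactly supported, and let $R\to\infty$.

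Choose $u=ph-q\sum_{t\le k}\ell(x_t)x_t$ and $\psi=\exp\{\mathrm iq\sum_{t\le k}\ell(x_t)y_t\}$. Put

$$
v=\sum_{t\le k}\ell(x_t)^2d(x_t),\qquad K(p,q)=\mathbb E[e^{\mathrm ipb+\mathrm iqW_k}\mid\sigma,x_{\le k}].
$$

Then $a'u=p-qv$. Since $g_0$ is arbitrary, (6) becomes

$$
(\partial_p-\partial_q)K=-\sigma^2(p-qv)K .
$$

For $k=0$, this says $b\mid\sigma\sim\mathcal N(0,\sigma^2)$. Letting $h$ vary gives $\beta\mid\sigma\sim\mathcal N(0,\sigma^2A)$.

For general $k$, the function $K(p,q)\exp\{\sigma^2(p^2+vq^2)/2\}$ is constant on each line $p+q=\text{const}$. It equals one at $q=0$, because $F$ is independent of $x_{\le k}$. Hence $W_k\mid\sigma,x_{\le k}\sim\mathcal N(0,\sigma^2v)$.

It remains to obtain normality given $F$. For rational $\tau$, let

$$
J(x)=\mathbb E\big[\exp\{\tau\ell(x)\varepsilon_t-\tau^2\sigma^2\ell(x)^2d(x)/2\}\ \big|\ x_t=x,F\big].
$$

The laws of $W_1$ and $W_2$ show that $J(x_1)$ and $J(x_1)J(x_2)$ have mean one given $(x_1,x_2)$. So for each Borel set $B$, the variable $\int_BJ\,d\mu$ has mean $\mu(B)$ and variance zero. Thus $J=1$ almost everywhere, almost surely. Since $\ell\ne0$ almost everywhere, $\varepsilon_t$ has the moment generating function of $\mathcal N(0,\sigma^2d(x_t))$ given $(x_t,F)$. ∎

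#### A.3.3. Proof of Lemma 4

Take $n=1$ and $m\ge2$. Put $\bar A=\mathbb E[\beta^2\mid X]$ and $\bar d_t=\mathbb E[\varepsilon_t^2\mid X]>0$. Then $\Sigma_{st}=\bar Ax_sx_t+\bar d_t1\{s=t\}$.

Identity (1) holds Lebesgue-almost everywhere, and its right side is linear in $x_m$. So the HZ weights for predicting $y_m$ have the form $x_mM(x_{<m})$. The normal equations are

$$
\bar Ax_s(1-\langle x_{<m},M\rangle)=\bar d_sM_s,\qquad s<m.
$$

The factor $1-\langle x_{<m},M\rangle$ is nonzero, since otherwise $M=0$ and the factor would equal one. Therefore $\bar A/\bar d_1$ does not depend on $x_m$. It is symmetric in $x_2,\dots,x_m$, so it is a function $\rho(x_1)$ alone.

Averaging $\bar A=\rho(x_1)\bar d_1$ given $x_1$ shows that $\rho$ does not depend on $m$. Letting $m\to\infty$ gives

$$
A=\rho(x_1)\,d(x_1)\quad\text{a.s.}
$$

Suppose $\mathbb P(A=0)>0$. Since $x_1$ has a positive density given $\mu$, we get $\rho=0$ almost everywhere, and so $A=0$ almost surely. Then $C_{12}=\beta C_{11}=0$, and $C$ is diagonal by exchangeability. For every $n$, the identity $C_n\beta=(C_{i,n+1})_{i\le n}$ now gives $\beta=0$. The oracle then vanishes at every size, contrary to (i).

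Hence $A>0$ almost surely. By Lemma 3, $\beta\ne0$ and thus $C_{12}\neq0$ almost surely. Transposition gives $\tilde C_{12}\ne0$. ∎

#### A.3.4. Proof of Lemma 5

For $n\ge n_0$, we have $C_n\beta=(C_{i,n+1})_{i\le n}\neq0$, so $A\neq0$ almost surely. Let $f_N$ be the density of $F_N$, where $N>n_0$. By Lemma 3 and exchangeability, each coordinate is normal under $f_N$ given the others, with a linear mean.

We now use a standard argument for normal conditionals (see Arnold, Castillo, and Sarabia, 1999). In the sense of distributions, $\partial_i^3\log f_N=0$ for every $i$. So $\log f_N$ agrees almost everywhere with a polynomial. For $N>n_0+1$, the difference

$$
\log f_N(x,y)-\log f_{N-1}(x)=-\frac{(y-\beta'x)^2}{2V(x)}-\frac12\log\{2\pi V(x)\}
$$

is therefore a polynomial. The coefficient of $y^2$ shows that $1/V$ is a polynomial, and then $\log V$ is one too. This forces $V$ to be constant.

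The same holds for each coordinate, so $\nabla\log f_N$ is a linear map and $f_N$ is a centered normal density. Smaller $N$ follow by marginalization. ∎

#### A.3.5. Proof of Lemma 6

Fix $m>n\ge n_0$. By Lemma 5, $d$ does not depend on $x$. Replace $(\sigma^2,A)$ by $(\sigma^2d,A/d)$. Then $\sigma^2=V$, the matrix $A$ is still a function of $\mu$, and $\beta\mid\sigma,\mu\sim\mathcal N(0,\sigma^2A)$. For any number of columns,

$$
y\mid X,\mu,\sigma\sim\mathcal N(0,\sigma^2(X'AX+I)).\tag{8}
$$

We first show that $A$ is nonrandom. Put

$$
A_0(X)=\frac{\mathbb E[\sigma^2A\mid X]}{\mathbb E[\sigma^2\mid X]},\qquad e_\xi=\exp\{-\sigma^2\xi'(X'AX+I)\xi/2\}.
$$

Then $\Sigma$ is proportional to $X'A_0X+I$. The characteristic function of $y$ given $X$ is $K(\xi)=\mathbb E[e_\xi\mid X]$.

By (5), $u'\Sigma^{-1}\nabla K(\xi)=0$ whenever $u$ is a coordinate vector and $\xi\perp u$. By Lemma 5, $(XU,U'y)$ has the same law as $(X,y)$ for every orthogonal $U$. So the relation holds for a countable dense set of unit vectors $u$, and by continuity for all of them. As in Eaton (1986), $\nabla K(\xi)$ is therefore parallel to $\Sigma\xi$:

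$$
\mathbb E[\sigma^2e_\xi(X'AX+I)\xi\mid X]=c(\xi)(X'A_0X+I)\xi .
$$

Suppose $\xi$ has a nonzero component in $\ker X$. Projecting onto $\ker X$ gives $c(\xi)=\mathbb E[\sigma^2e_\xi\mid X]$. Take $\xi=\sqrt r\,X^\dagger\eta+\xi_0$, with $\eta\in\mathbb R^n$ and $0\ne\xi_0\in\ker X$, and form the inner product of the last display with $\xi$. For all $r>0$ and $s>r\|X^\dagger\eta\|^2$, this yields

$$
\mathbb E\big[\sigma^2\,\eta'(A-A_0)\eta\;e^{-\sigma^2(r\eta'A\eta+s)/2}\ \big|\ X\big]=0 .
$$

Apply $\partial_r-(\eta'A_0\eta)\partial_s$. The exponential factor justifies differentiating under the expectation, and we obtain

$$
\mathbb E\big[\sigma^4\{\eta'(A-A_0)\eta\}^2e^{-\sigma^2(r\eta'A\eta+s)/2}\ \big|\ X\big]=0 .
$$

Thus $A(\mu)=A_0(X)$ almost surely. Since $X$ has a positive density given $\mu$, both sides are constant.

By the transpose of Lemma 5, the law of the array is unchanged when an orthogonal matrix $U$ acts on its first $n$ rows. This action sends $(\beta,\sigma)$ to $(U\beta,\sigma)$. Since $\beta/\sigma\sim\mathcal N(0,A)$ and $A\neq0$, we get $A=I/\lambda_n$ for some $\lambda_n\in(0,\infty)$.

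By (8), the oracle at $(n,m)$ is the ridge estimate with penalty $\lambda_n$. By transposition, it is also the ridge estimate with a penalty $\tilde\lambda_m$ that depends only on $m$. So $\lambda_n=\tilde\lambda_m$ for all $n,m\ge n_0$, and all these constants are equal. ∎

#### A.3.6. Proof of Lemma 7

Put $\Omega=C_N^{-1}$ and fix $m\ge\max(N,n_0)$. Write the $N\times(m+1)$ block of the array as $[Z,z]$. By Lemma 5, its density is proportional to $L(ZZ'+zz')$, where

$$
L(S)=\mathbb E\big[(\det\Omega)^{(m+1)/2}e^{-\operatorname{tr}(\Omega S)/2}\big].
$$

The function $L$ is finite and smooth on $\{S\succ0\}$.

By the transpose of (8) and Lemma 6, $z$ given $Z$ is a scale mixture of $\mathcal N(0,\lambda I+ZZ')$. Hence $L(S+zz')$ depends on $z$ only through $z'(\lambda I+S)^{-1}z$. This holds for almost every $S\succ0$, and by continuity for all of them. Letting $z\to0$ shows that $\nabla L(S)$ is a multiple of $(\lambda I+S)^{-1}$. So $L$ is constant along every smooth path in $\{S\succ0\}$ that preserves $\det(\lambda I+S)$.

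Define a locally finite measure on the positive definite cone by

$$
\pi(d\Omega)=(\det\Omega)^{(m+1)/2}e^{\lambda\operatorname{tr}\Omega/2}\,\mathbb P(d\Omega).
$$

For $R\succ\lambda I$, its Laplace transform is $\int e^{-\operatorname{tr}(\Omega R)/2}d\pi=L(R-\lambda I)$.

Let $g\in SL_N(\mathbb R)$, and join $I$ to $g$ by a smooth path $g_s$ in that group. If the smallest eigenvalue of $R$ is large enough, then $g_sRg_s'\succ\lambda I$ along the whole path. The transform thus takes the same value at $R$ and at $gRg'$. A Laplace transform on an open set determines the measure, so $\pi$ is invariant under $\Omega\mapsto g'\Omega g$.

The group $SL_N(\mathbb R)$ acts transitively on the positive definite matrices of determinant one, and its invariant measure there is unique up to a constant. Hence $\pi$ is the product of this measure and a measure for $\det\Omega$. It follows that, given $\det\Omega$, the matrix $\Omega$ has density proportional to $e^{-\lambda\operatorname{tr}\Omega/2}$ with respect to the invariant measure. Lebesgue measure on the cone is also invariant, so the Wishart law has the same conditional density. ∎

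#### A.3.7. Proof of Lemma 8

We derive a Stein identity for the $\chi^2$ laws. Put $s_j=\log w_j$ and $\xi_j=w_j-(j-1)$. Let $\mathbb E_N$ and $\operatorname{Var}_N$ condition on $\sum_{j\le N}s_j$. On the corresponding hyperplane, the conditional density is proportional to

$$
\exp\Big\{\tfrac12\sum_{j\le N}\big((j-1)s_j-e^{s_j}\big)\Big\}.
$$

For bounded $g$ with bounded continuous gradient, integration by parts gives

$$
2\,\mathbb E_N[(\partial_i-\partial_j)g]=\mathbb E_N[(\xi_i-\xi_j)g],\qquad i,j\le N.\tag{9}
$$

Taking $g=1$ shows that $\mathbb E_N\xi_j$ equals $\nu_N:=\mathbb E_Nw_1>0$ for every $j\le N$.

The Hessian of the negative log density is $\operatorname{diag}(w_j/2)$ restricted to the hyperplane. Restriction can only reduce the quadratic form in the Brascamp–Lieb inequality, because $v'H^{-1}v=\max_u(2u'v-u'Hu)$. Hence, for constants $c_j$,

$$
\operatorname{Var}_N\Big(\sum_{j\le N}c_j\xi_j\Big)\le2\sum_{j\le N}c_j^2\,(\nu_N+j-1).\tag{10}
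$$

In particular, $\operatorname{Var}_Nw_1\le2\nu_N$. For $M>8$, Chebyshev's inequality gives $(1-8/M)\,\mathbb P(\nu_N>M)\le\mathbb P(w_1>M/2)$. So $(\nu_N)$ is tight. Along a subsequence, $(\nu_N,s_1,s_2,\dots)$ converges in law to some $(\nu,s_1,s_2,\dots)$ with $\nu\ge0$.

Fix $k$. Let $\bar\xi_N=\sum_{k<j\le N}c_j\xi_j$, with weights $c_j\propto1/j$ that sum to one. By (10),

$$
\mathbb E_N(\bar\xi_N-\nu_N)^2\le\frac{2(\nu_N+1)}{\sum_{k<j\le N}1/j},
$$

which tends to zero uniformly over bounded values of $\nu_N$.

Take $g\in C_c^\infty(\mathbb R^k)$, $g_0\in C_c[0,\infty)$, and $i\le k$. Average (9) over $j$ with the weights $c_j$, multiply by $g_0(\nu_N)$, and take expectations. Passing to the limit gives

$$
\mathbb E\big[g_0(\nu)\{2\partial_ig-(\xi_i-\nu)g\}\big]=0 .
$$

So the law $P_\nu$ of $(s_1,\dots,s_k)$ given $\nu$ solves $2\partial_iP_\nu=(\nu-\xi_i)P_\nu$ for all $i\le k$, in the sense of distributions. The only solutions are multiples of

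$$
\prod_{i\le k}\exp\big\{\big((\nu+i-1)s_i-e^{s_i}\big)/2\big\}.
$$

This function is integrable only if $\nu>0$. It is then proportional to the joint density of the logarithms of independent $\chi^2_{\nu+i-1}$ variables. ∎

## Appendix B. Proofs for Inference

### B.1. Proof of Lemma 1

Put $H=\lambda I+Y_0'Y_0$, $\ell=y_N'H^{-1}y_N$, and $e=Y_{NT}-\hat Y_{NT}$. The Schur complement formula, applied to the last column, gives

$$
\det(\lambda I+Y'Y)=\det(H+y_Ny_N')\Big[\lambda+\min_\alpha\big\{\|y_T-Y_0\alpha\|^2+(Y_{NT}-y_N'\alpha)^2+\lambda\|\alpha\|^2\big\}\Big].
$$

The first factor is $(1+\ell)\det H$. With $\delta=\alpha-H^{-1}Y_0'y_T$, the criterion equals $Q^{\rm hz}+\delta'H\delta+(e-y_N'\delta)^2$. Its minimum is $Q^{\rm hz}+e^2/(1+\ell)$. Finally,

$$
Q^{\rm vt}=y_N'\{I-Y_0'(\lambda I+Y_0Y_0')^{-1}Y_0\}y_N=\lambda\ell ,
$$

so $(1+\ell)(\lambda+Q^{\rm hz})=\hat s^2$. ∎

### B.2. Proof of Theorem 2

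By Theorem 1, the array is a $t$-panel. Put $U=(Y_{NT}-\hat Y_{NT})/\hat s$. By (2) and Lemma 1, the density of $U$ given $(\nu,Y_0,y_N,y_T)$ is proportional to $(1+u^2)^{-(\nu+r+1)/2}$. This is the law of $Z/\sqrt{\chi^2_{\nu+r}}$, where $Z$ is standard normal and independent of the denominator.

Since $\chi^2_{\nu+r}$ is stochastically larger than $\chi^2_r$, the event $|U|\le t_{r,\theta/2}/\sqrt r$ has conditional probability at least $1-\theta$. Averaging over $\nu$, and then over any part of the observed data, gives the stated bounds. For fixed $\nu$, this probability tends to $1-\theta$ as $r\to\infty$. Dominated convergence gives the last claim. ∎
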